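# Continuous and Hölderian Selections in Best Approximation by Sub-additive Functions

Claude

*Autonomous unpublished manuscript*

Best approximation from the cone of sub-additive functions on $[0,1]$ is studied in the unweighted uniform norm. On $C[0,1]$ the metric projection is not lower semicontinuous and the maximal best approximation is discontinuous. A continuous selection is nevertheless constructed. For every $\alpha>0$, the smallest modulus of continuity of a selection on the unit ball of the Hölder space of order $\alpha$ is shown to have exact order $\delta^{1-1/\nu}$. Here $\nu$ equals $\alpha+1$, $2\alpha$, $\alpha+2$, $6$, and $\alpha$ on the ranges $(0,1]$, $[1,2]$, $[2,4]$, $[4,6]$, and $[6,\infty)$, respectively. No continuous selection exists for the bounded continuous functions on an open interval $(0,\ell)$, or for the continuous functions on a cube of dimension at least two.

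## 1. INTRODUCTION

A selection for a best approximation problem picks one best approximation for each datum, and one would like the choice to depend stably on the datum. Ubhaya [11] developed a duality theory for a class of cones of functions, with the maximal best approximation as the selection. For the sub-additive functions on an interval, his theory gives the distance to the cone and the maximal best approximation, but its Lipschitz constant is infinite [11, Example 4.3]. In this article we ask whether a best sub-additive approximation can be chosen continuously at all, and how stable the choice can be when the data have a given smoothness.

Let $S=[0,1]$, let $B$ be the space of bounded real functions on $S$ with norm $\|f\|=\sup|f|$, and let $C$ be its subspace of continuous functions. Let
$$K=\{g\in B: g(s+t)\le g(s)+g(t)\text{ whenever } s,t,s+t\in S\}.$$
Write $d(f)$ for the distance from $f$ to $K$, and put $P(f)=\{g\in K:\|f-g\|=d(f)\}$. A *selection on* $W\subset B$ is a map $T$ with $Tf\in P(f)$ for all $f\in W$. The modulus of continuity of $f$ is denoted by $\omega(f,\cdot)$. Primes always denote derivatives.

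For $\alpha>0$ let $n$ be the largest integer less than $\alpha$. The Hölder ball $W^\alpha$ consists of the $n$ times differentiable $f$ with
$$\|f^{(j)}\|\le1\quad(0\le j\le n),\qquad |f^{(n)}(s)-f^{(n)}(t)|\le|s-t|^{\alpha-n}.$$
The best stability attainable on this ball is
$$\Gamma_\alpha(\delta)=\inf_T\ \sup\{\|Tf-T\tilde f\|: f,\tilde f\in W^\alpha,\ \|f-\tilde f\|\le\delta\},$$
where $T$ runs over all selections on $W^\alpha$.

We prove that there is a continuous selection $C\to K\cap C$, and that $\Gamma_\alpha(\delta)$ has exact order $\delta^{\theta}$, where $\theta=1-1/\nu$ and
$$
\nu=\begin{cases}
\alpha+1,&0<\alpha\le1,\\
2\alpha,&1\le\alpha\le2,\\
\alpha+2,&2\le\alpha\le4,\\
6,&4\le\alpha\le6,\\
\alpha,&\alpha\ge6.
\end{cases}\tag{1.1}
$$
Thus the best exponent is $1/2$ for Lipschitz data and $3/4$ for data with a Lipschitz derivative. It reaches $5/6$ at $\alpha=4$, gains nothing from the next two derivatives, and then increases again. No $W^\alpha$ admits a Lipschitzian selection.

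General selection results do not cover this problem. The Lipschitzian selections of [9, 10] need invariance under addition of constants, which $K$ lacks. Michael's theorem [8] needs lower semicontinuity of $P$, and the lattice condition of Chiacchio, Prolla, and Roversi [3] implies it. Example 5.1 shows that $P$ does not have this property.

Extremal sub-additive and super-additive extensions were studied by Bruckner [2] and Laatsch [6]. For trigonometric polynomials, where there is no choice to make, the stability of best approximation on smoothness classes was studied by Kroó [5]. See [1] for a recent survey of stability questions. We know of no earlier result on continuous selections for $K$.

Two classical ideas enter our proofs. The infimum that defines our selections is modeled on McShane's extension formula [7]. Replacing the parts of a partition by copies of the part of least cost per unit length is a standard device for the knapsack problem; see Gilmore and Gomory [4].

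In Section 2 we reduce the construction of selections to an inequality for partitions whose parts are evaluated by different functions. Section 3 gives the continuous selection. Section 4 determines the order of $\Gamma_\alpha$. Section 5 treats the maximal best approximation, the cube, and the open interval used in [11].

## 2. SELECTIONS AND MIXED PARTITIONS

As in [11], put $h_f=f+d(f)$. We have $d(f)\le\|f\|$ and $|d(f)-d(\tilde f)|\le\|f-\tilde f\|$, so $\|h_f-h_{\tilde f}\|\le2\|f-\tilde f\|$.

A *partition* of $s\in S$ is a list $t_1,\dots,t_k\ge0$, $k\ge1$, with sum $s$. Every $g\in K$ satisfies $g(0)\ge0$ and $g(s)\le\sum g(t_i)$. Letting $\|f-g\|$ tend to $d(f)$ gives
$$h_f(0)\ge0,\qquad f(s)-d(f)\le\sum_i h_f(t_i).\tag{2.1}$$
Consequently $\bar h_f(s)=\inf\sum h_f(t_i)$, taken over all partitions of $s$, is the maximal element of $P(f)$. This is the best approximation found in [11].

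Let $f\in W\subset B$ and $r\ge0$. An *$(f,r)$-partition of $s$ in $W$* is a partition $t_1,\dots,t_k$ of $s$ together with functions $f_i\in W$ such that $\|f_i-f\|\le r$. We write $h_i=h_{f_i}$ and define its *gap* by
$$\Delta=f(s)-d(f)-\sum_i h_i(t_i).$$
Note that $\|h_i-h_f\|\le2r$ and $\|h_i-h_j\|\le4r$. By (2.1),
$$\Delta\le2kr,\tag{2.2}$$
and deleting a zero part, when $k\geq 2$, does not decrease the gap. Applying (2.1) to $f_j$ gives
$$f(s)-d(f)\le2r+\sum_l h_j(u_l)\tag{2.3}$$
for each $j$ and every partition $(u_l)$ of $s$.

**PROPOSITION 2.1.** *Let $W\subset B$. For each $f\in W$ let $\Omega_f:[0,\infty)\to[0,\infty)$ satisfy $\Omega_f(0)=0$. Assume the following for all $f,\tilde f\in W$ and $r\ge0$, where $\delta=\|f-\tilde f\|$.*

(i) *Every $(f,r)$-partition in $W$ has gap at most $\Omega_f(r)$.*

(ii) $\Omega_{\tilde f}(r+\delta)\le\Omega_f(r)+2\Omega_f(\delta)$.

*Then there is a selection $T$ on $W$ such that*
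$$\|Tf-T\tilde f\|\le4\Omega_f(\delta)+12\delta,\qquad \omega(Tf,x)\le\omega(f,x)+4\|f\|x.\tag{2.4}$$

The second inequality comes from a regularization, which we describe first.

**LEMMA 2.1.** *To each $f\in B$ and $g\in P(f)$ one can assign $R(f,g)\in P(f)$ so that*
$$\omega(R(f,g),x)\le\omega(f,x)+4\|f\|x,$$
$$\|R(f,g)-R(\tilde f,\tilde g)\|\le\|g-\tilde g\|+12\|f-\tilde f\|.$$

*Proof.* The function $\mu(x)=\omega(f,x)+4\|f\|x$ is nondecreasing and sub-additive, and $\mu(0)=0$. For $g\in P(f)$ define
$$g^\flat(s)=\inf_{0\le t\le s}\{g(t)+\mu(s-t)\},\qquad g^\sharp(s)=\sup_{0\le t\le s}\{g(t)-\mu(s-t)\}.$$
Since $\mu\ge\omega(f,\cdot)$, we have
$$f-d(f)\le g^\flat\le g\le g^\sharp\le f+d(f).$$
The function $g^\flat$ is sub-additive because $g$ and $\mu$ are.

To treat $g^\sharp$, note that $\|g\|\le2\|f\|$. For $t>0$ and $k=\lfloor1/t\rfloor\ge1/(2t)$ we have $kg(t)\ge g(kt)\ge-2\|f\|$. Hence $g(t)\ge-4\|f\|t$ on $S$. Now let $t\le s_1+s_2\le1$. If $t\ge s_2$, then
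$$g(t)-\mu(s_1+s_2-t)\le g(t-s_2)-\mu(s_1+s_2-t)+g(s_2)\le g^\sharp(s_1)+g^\sharp(s_2).$$
If $t<s_2$, then
$$g(t)-\mu(s_1+s_2-t)\le g(t)-\mu(s_2-t)-4\|f\|s_1\le g^\sharp(s_2)+g(s_1).$$
Thus $g^\sharp$ is sub-additive, and both operations map $P(f)$ into itself.

Put $G=g^\flat$ and $R(f,g)=G^\sharp$. Let $s_1\le s_2$ and $x=s_2-s_1$. Sub-additivity of $\mu$ gives
$$G(s_2)\le G(s_1)+\mu(x),\qquad G^\sharp(s_2)\ge G^\sharp(s_1)-\mu(x).$$
In the supremum defining $G^\sharp(s_2)$, a term with $t\le s_1$ is at most $G^\sharp(s_1)$. A term with $t>s_1$ is at most $G(t)\le G(s_1)+\mu(x)$. Hence $|G^\sharp(s_2)-G^\sharp(s_1)|\le\mu(x)$.

Finally, replacing $f$ by $\tilde f$ changes $\mu$ by at most $6\|f-\tilde f\|$ on $[0,1]$, and $\mu$ is used twice. ∎

*Proof of Proposition 2.1.* Define
$$T_0f(s)=\inf\Big\{\sum_i h_i(t_i)+\Omega_f(r)\Big\},$$
where the infimum is over all $r\ge0$ and all $(f,r)$-partitions of $s$ in $W$. The choice $k=1$, $r=0$ shows that $T_0f\le f+d(f)$. By (i), $T_0f\ge f-d(f)$.

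Joining an $(f,r_1)$-partition to an $(f,r_2)$-partition gives an $(f,r)$-partition with $r=\max\{r_1,r_2\}$, and $\Omega_f(r)\le\Omega_f(r_1)+\Omega_f(r_2)$. So $T_0f$ is sub-additive, and $T_0f\in P(f)$.

Every $(f,r)$-partition is an $(\tilde f,r+\delta)$-partition. Hence (ii) gives $T_0\tilde f\le T_0f+2\Omega_f(\delta)$. By symmetry and (ii) with $r=0$,
$$T_0f\le T_0\tilde f+2\Omega_{\tilde f}(\delta)\le T_0\tilde f+4\Omega_f(\delta).$$
Now take $Tf=R(f,T_0f)$. ∎

To estimate gaps we measure how far a chord of $f$ can lie above its graph. Let
$$e(f;t,x)=\sup\{(1-\sigma)f(t+\sigma y)+\sigma f(t-(1-\sigma)y)-f(t)\},$$
where the supremum is over those $0\le\sigma\le1$ and $0\le y\le x$ for which both arguments lie in $S$. This number is nonnegative. It is at most the largest error at $t$ of linear interpolation on an interval of length at most $x$ containing $t$.

**LEMMA 2.2.** *Divide the indices of an $(f,r)$-partition with positive parts into three sets $E$, $A$, $Q$, where $|A|=p\geq 1$ and $Q\ne\emptyset$. Suppose that $t_j\le t_i\le z$ for all $j\in Q$ and $i\in A$. Then*
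$$\Delta\le(4|E|+4p+2)r+\sum_{i\in A}e(f;t_i,z/p).$$

*Proof.* Choose $j\in Q$ minimizing $h_j(t_j)/t_j$, and put $a=t_j$. Write $\sum_Qt_i=(m+\sigma)a$, where $m\ge1$ is an integer and $0\le\sigma<1$. Then
$$(m+\sigma)h_j(a)\le\sum_Qh_i(t_i).\tag{2.5}$$

We form two partitions of $s$, each retaining the parts indexed by $E$. In the first, the parts in $Q$ are replaced by $m$ copies of $a$, and each part in $A$ is increased by $\sigma a/p$. In the second, the parts in $Q$ are replaced by $m+1$ copies of $a$, and each part in $A$ is decreased by $(1-\sigma)a/p$. All parts remain nonnegative, since $t_i\ge a$ on $A$.

Apply (2.3) to these partitions and average with weights $1-\sigma$ and $\sigma$. The copies of $a$ contribute the left side of (2.5). An index $i\in E$ contributes at most $h_i(t_i)+4r$. An index $i\in A$ contributes at most
$$2r+h_f(t_i)+e(f;t_i,z/p)\le h_i(t_i)+4r+e(f;t_i,z/p).$$
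Adding these bounds proves the lemma. ∎

Our lower bounds use the next lemma. Its proof also applies on the domains $[0,1]^m$ and $(0,\ell)$ of Section 5.

**LEMMA 2.3.** *Let $g,\tilde g\in K$, and suppose that*
$$g\le H\le g+2,\qquad \tilde g\le\tilde H\le\tilde g+2.\tag{2.6}$$
*Let $a,b\in S$ and $N=ka+lb\in S$, where $k,l$ are positive integers. Then all $G\in P(H-1)$ and $\tilde G\in P(\tilde H-1)$ satisfy*
$$\|G-\tilde G\|\ge H(N)-2-kH(a)-l\tilde H(b).$$
*If $g$ and $\tilde g$ are continuous, the same holds for best approximations from the continuous members of $K$.*

*Proof.* By (2.6), the errors of $G$ and $\tilde G$ are at most $1$. Hence
$$H(N)-2\le G(N)\le G(ka)+\tilde G(lb)+\|G-\tilde G\|\le kH(a)+l\tilde H(b)+\|G-\tilde G\|.\qquad∎$$

## 3. A CONTINUOUS SELECTION IN UNIFORM APPROXIMATION

For integers $1\le p\le M$, put
$$e_{p,M}(f)=p\,\sup\{e(f;t,1/(pM)):0\le t\le1/M\}.$$
This quantity depends only on the values of $f$ on $[0,2/M]\cap S$.

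**THEOREM 3.1** (Continuous selection). *There is a selection $T$ on $B$ such that*
$$\|Tf-T\tilde f\|\le6e_{p,M}(f)+60M\|f-\tilde f\|\tag{3.1}$$
*for all $f,\tilde f\in B$ and all integers $1\le p\le M$, and such that $\omega(Tf,x)\le\omega(f,x)+4\|f\|x$. It is continuous at every $f\in B$ that is continuous at $0$. In particular, it maps $C$ continuously into $K\cap C$.*

**COROLLARY.** *For every $0<\alpha\le2$, this same selection satisfies $\|Tf-T\tilde f\|\le c\|f-\tilde f\|^\theta$ whenever $f\in W^\alpha$, $\tilde f\in B$, and $\|f-\tilde f\|\le2$. Here $\theta$ is given by (1.1) and $c$ depends only on $\alpha$.*

*Proof.* Put $\Omega_f(0)=0$ and
$$\Omega_f(r)=\inf\{e_{p,M}(f)+10Mr:1\le p\le M\},\qquad r>0.$$
We check the hypotheses of Proposition 2.1 with $W=B$.

For $r=0$, condition (i) follows from (2.2). Let $r>0$ and fix $p,M$. Delete zero parts, keeping one if $s=0$, and arrange the others in nonincreasing order. If at most $2M$ parts remain, then $\Delta\le4Mr$ by (2.2). Otherwise $t_i\le1/M$ for $i>M$, and we apply Lemma 2.2 with
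$$E=\{1,\dots,M\},\qquad A=\{M+1,\dots,M+p\},\qquad z=1/M.$$
It gives $\Delta\le10Mr+e_{p,M}(f)$, which proves (i).

For (ii) we may assume $\delta>0$. Since $e_{p,M}(\tilde f)\le e_{p,M}(f)+2M\delta$,
$$\Omega_{\tilde f}(r+\delta)\le e_{p,M}(f)+10Mr+12M\delta.\tag{3.2}$$
This settles the case $r=0$. If $r>0$, take any two pairs $(p_1,M_1)$ and $(p_2,M_2)$, and use in (3.2) the pair with the smaller $M$. The right side is then at most
$$\big[e_{p_1,M_1}(f)+10M_1r\big]+2\big[e_{p_2,M_2}(f)+10M_2\delta\big].$$
Taking infima proves (ii).

Since $\Omega_f(\delta)\ge10\delta$, the first bound in (2.4) is at most $6\Omega_f(\delta)$, and (3.1) follows. The number $e_{1,M}(f)$ is at most the oscillation of $f$ on $[0,2/M]\cap S$. It therefore tends to zero if $f$ is continuous at $0$, and then $T$ is continuous at $f$.

For the corollary, note that $e(f;t,x)\le x^\alpha$ when $f\in W^\alpha$ and $\alpha\le2$. Take $p=1$ if $\alpha\le1$, and $p=M$ otherwise. In both cases $e_{p,M}(f)\le M^{1-\nu}$. Now choose $M=\lceil\delta^{-1/\nu}\rceil$. ∎

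Theorem 3.1 also shows that each $f\in C$ has the same distance from $K$ and from $K\cap C$. Thus $T$ is a continuous selection for the metric projection of $C$ onto $K\cap C$.

## 4. HÖLDERIAN SELECTIONS ON SMOOTHNESS CLASSES

In this section $c$, with or without a subscript, denotes a positive constant depending only on $\alpha$. The value of $c$ may change between occurrences.

**THEOREM 4.1** (Exact order of stability). *Let $\alpha>0$ and $\theta=1-1/\nu$, with $\nu$ as in (1.1). Then*
$$c_1\delta^\theta\le\Gamma_\alpha(\delta)\le c_2\delta^\theta,\qquad0<\delta\le1.$$
*For each $\alpha$, one selection $W^\alpha\to K\cap C$ gives the upper bound for all these $\delta$.*

The corollary to Theorem 3.1 gives the upper bound for $\alpha\le2$. The remaining upper bounds and all the lower bounds are contained in two lemmas.

**LEMMA 4.1.** *If $\alpha>2$ and $f\in W^\alpha$, then every $(f,r)$-partition in $W^\alpha$ has gap at most $cr^\theta$.*

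*Proof.* By (2.2), and since $W^\alpha$ has diameter $2$, we may assume $0<r\le2$. We use the interpolation inequalities
$$\rho:=\max_i\|f_i'-f'\|\le cr^{1-1/\alpha},\qquad\|f_i''-f''\|\le cr^{1-2/\alpha}.\tag{4.1}$$
To obtain them at a given point, take an interval in $S$ of length $(r/2)^{1/\alpha}$ containing it. The Taylor polynomial of degree $n$ of $f_i-f$ at that point is bounded by $cr$ on the interval, and Markov's inequality bounds its derivatives.

Choose $j$ minimizing $h_j(0)$. Then $h_i(t_i)\ge h_j(t_i)-2\rho t_i$ for all $i$, so (2.3) gives
$$\Delta\le2r+2\rho.$$
This proves the lemma for $\alpha\ge6$, and for all $\alpha>2$ when $1\le r\le2$. For $4<\alpha<6$ we have $W^\alpha\subset W^4$, and the exponent is the same as for $W^4$. It remains to treat $2<\alpha\le4$ and $r<1$.

Put $M=\lfloor r^{-1/(\alpha+2)}\rfloor$ and $\tau=1/M$, so that $r\le\tau^{\alpha+2}\le cr$. We shall show that
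$$\Delta\le c(r/\tau+\rho\tau+\tau^{\alpha+1}).\tag{4.2}$$
This suffices. Indeed, $\rho\tau\le c\tau^{\alpha+2-2/\alpha}\le c\tau^{\alpha+1}$ by (4.1), and $\tau^{\alpha+1}\le cr^\theta$.

Keep $s$ and the functions $f_i$ fixed, and replace $(t_i)$ by a minimizer of $\sum h_i(t_i)$ on the simplex $t_i\ge0$, $\sum t_i=s$. Then delete zero parts, keeping one if $s=0$. Neither step decreases the gap. If at most $2M+1$ parts remain, (2.2) gives (4.2). Assume that more remain.

For $i\ne j$, the function $x\mapsto h_i(t_i+x)+h_j(t_j-x)$ has a local minimum at $0$. Hence
$$f_i'(t_i)=f_j'(t_j),\qquad f_i''(t_i)+f_j''(t_j)\ge0.\tag{4.3}$$
In particular, at most one index has $f_i''(t_i)<0$. Let $E$ consist of that index, if it exists, and the indices of the $M$ largest parts. Let $I$ contain the other indices. Then $|E|\le M+1$, $|I|\ge M+1$, and $t_i\le\tau$ on $I$. Put
$$y=\min_It_i,\qquad z=\max_It_i,\qquad w=z-y.$$

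*Case 1: $w\le\tau y$.* Here $\sum_I(t_i-y)\le\tau|I|y\le\tau$. Choose $j\in I$ minimizing $h_j(y)$. Then $h_i(t_i)\ge h_j(t_i)-2\rho(t_i-y)$ on $I$. By (2.3),
$$\Delta\le2r+4(M+1)r+2\rho\tau,$$
which implies (4.2).

*Case 2: $w>\tau y$.* Here $\tau z\le2w$. We first bound $f''$ on $J=[y-2w,z+2w]\cap S$. By (4.1), (4.3), and the choice of $E$,
$$|f'(z)-f'(y)|\le2\rho,\qquad f''(y),\ f''(z)\ge-c\tau^{\alpha-2}.$$
Since $\alpha\le4$, Taylor's formula gives an affine function $q$ with $|f''-q|\le c\tau^{\alpha-2}$ on $J$. Thus $q(y),q(z)\ge-c\tau^{\alpha-2}$, and integration over $[y,z]$ gives
$$\tfrac12w\big(q(y)+q(z)\big)\le2\rho+cw\tau^{\alpha-2}.$$
So $|q(y)|$ and $|q(z)|$ are at most $c(\rho/w+\tau^{\alpha-2})$. On $J$ we have $|q|\le5\max\{|q(y)|,|q(z)|\}$. Consequently,
$$|f''|\le c(\rho/w+\tau^{\alpha-2})\quad\text{on }J.\tag{4.4}$$

Let $A$ index the $M$ largest parts in $I$, and let $Q=I\setminus A$. Since $z/M\le2w$, every point used in $e(f;t_i,z/M)$, $i\in A$, lies in $J$. The error formula for linear interpolation and (4.4) give
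$$\sum_Ae(f;t_i,z/M)\le c\tau z^2(\rho/w+\tau^{\alpha-2})\le c(\rho\tau+\tau^{\alpha+1}),$$
where we used $\tau z\le2w$ and $z\le\tau$. Lemma 2.2 now yields (4.2). ∎

**LEMMA 4.2.** *Let $\alpha>0$. There is a sequence of numbers $\Lambda\downarrow0$, with bounded ratios of consecutive terms, such that for each term there are $f,\tilde f\in W^\alpha$ satisfying*
$$\|f-\tilde f\|\le c_3\Lambda^\nu,\qquad \|G-\tilde G\|\ge c_4\Lambda^{\nu-1}\quad\text{for all }G\in P(f),\ \tilde G\in P(\tilde f).$$

*Proof.* We construct smooth functions $H,\tilde H$ satisfying (2.6) for two triangular waves with slightly different periods. Put
$$\beta=\min\{\alpha,2\},\qquad\kappa=\min\{\alpha,4\}+\max\{\beta-1,0\}.$$
Comparison with (1.1) shows that $\kappa=\min\{\nu,6\}-1$. Also $\kappa\ge\beta$ and $\nu\ge\alpha$. For a large integer $l$ set
$$a=\frac1{8l},\qquad L=a+a^2,\qquad b=a+L,\qquad N=2la+lb=\frac12+\frac a8,$$
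$$\lambda=\varepsilon a^{\kappa-1},\qquad\gamma=\frac{\lambda a^2}{50},\qquad\eta=\frac{\lambda a}{16},\qquad\Lambda=2a^{\kappa/(\nu-1)}.$$
The constant $0<\varepsilon\le1/16$ will depend only on $\alpha$. Note that $L\le\Lambda\le2$ and
$$\lambda a=\varepsilon(\Lambda/2)^{\nu-1}.\tag{4.5}$$

The functions
$$g(s)=\lambda\operatorname{dist}(s,a\mathbb Z),\qquad\tilde g(s)=\lambda\operatorname{dist}(s,\tfrac b2\mathbb Z)$$
belong to $K$. They are $\lambda$-Lipschitz and take values in $[0,\lambda L]$. Since $N=4la+a/8=4l(b/2)-a/8$, we have
$$g(a)=\tilde g(b)=0,\qquad g(b),\ \tilde g(a)\le\lambda L^2,\qquad g(N)=\tilde g(N)=2\eta.\tag{4.6}$$

*Step 1: a nonnegative function vanishing at $a$ and $b$.* Let $\phi(s)=L^{\min\{\alpha,4\}}\Phi((s-a)/L)$, where
$$\Phi(x)=\left|\frac{x(x-1)}{1+x^2}\right|^\beta\quad(\alpha\le4),\qquad\Phi(x)=x^2(x-1)^2\quad(\alpha>4).$$
For $\alpha\le4$, the function $\Phi$ has finite Hölder norm of order $\alpha$ on the whole real line. For $\alpha>4$, we have $\phi(s)=(s-a)^2(s-b)^2$. In either case $\phi\in cW^\alpha$, and $0\le\phi\le1$ for large $l$.

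Put $D(s)=\operatorname{dist}(s,\{a,b\})$ and $m(s)=\min\{D(s),L\}$. The formulas for $\Phi$ give
$$\phi\ge c_5L^{\min\{\alpha,4\}}(m/L)^\beta.$$
Where $m\ge a^2/100$, we have $a/200\le m/L\le1$, and hence $\phi\ge c_6a^{\kappa-1}m$. Where $m<a^2/100$, we have $2\lambda m\le\gamma$. Fixing $\varepsilon\le c_6/2$, we obtain
$$\phi+\gamma\ge2\lambda m\quad\text{on }S.\tag{4.7}$$

*Step 2: majorants of $g$ and $\tilde g$.* Fix a smooth compactly supported $\Psi$ with $|\Psi'|\le1$ and $\Psi(x)=x$ on $[-1,1]$. The function $\psi(s)=\Lambda\Psi((s-a)/\Lambda)$ is $1$-Lipschitz, with $\psi(a)=0$ and $\psi(b)=L$. Define
$$u=\phi+\gamma+\lambda L\psi,\qquad\tilde u=\phi+\gamma+\lambda L(L-\psi).$$
By (4.5), the Hölder norm of order $\alpha$ of $\lambda L\psi$ is at most
$$c\lambda L\Lambda^{1-\alpha}\le c\Lambda^{\nu-\alpha}\le c.$$
Thus $u,\tilde u\in cW^\alpha$. Also $\|u-\tilde u\|\le c\lambda L\Lambda\le c\Lambda^\nu$ and $u(a)=\tilde u(b)=\gamma$.

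Let $t$ be a point of $\{a,b\}$ nearest to $s$. By (4.6), $g(t)\le\lambda L\psi(t)$. Since $LD(s)\le m(s)$, inequality (4.7) gives
$$g(s)\le g(t)+\lambda m(s)\le\lambda L\psi(s)+2\lambda m(s)\le u(s).$$
The same argument with $L-\psi$ in place of $\psi$ gives $\tilde g\le\tilde u$. For large $l$ we also have $u,\tilde u\le2$. Hence the pair $u,\tilde u$ satisfies (2.6).

*Step 3: a peak at $N$.* Let $v(s)=2+\eta-|s-N|^\beta$, which belongs to $cW^\alpha$. If $|s-N|\le a/16$, then $g(s),\tilde g(s)\ge\eta$ by (4.6). Otherwise
$$|s-N|^\beta\ge a^\beta/256\ge\varepsilon a^\kappa/16=\eta.$$
Thus $v\le2+\min\{g,\tilde g\}$. For large $l$ we also have $v\ge1\ge\max\{g,\tilde g\}$. So the pair $v,v$ satisfies (2.6).

*Step 4: joining the pieces.* Fix a smooth $\zeta:S\to[0,1]$ equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,1]$. Put
$$H=\zeta u+(1-\zeta)v,\qquad\tilde H=\zeta\tilde u+(1-\zeta)v.$$
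These functions satisfy (2.6), lie in $cW^\alpha$, and differ by at most $c\Lambda^\nu$. For large $l$ we have $H(a)=\tilde H(b)=\gamma$ and $H(N)=2+\eta$. By Lemma 2.3 with $k=2l$, any best approximations to $H-1$ and $\tilde H-1$ are at distance at least
$$\eta-3l\gamma=\lambda a\Big(\frac1{16}-\frac3{400}\Big)\ge\frac{\varepsilon}{20}\Big(\frac\Lambda2\Big)^{\nu-1}.$$
Since $P$ is positively homogeneous, dividing $H-1$ and $\tilde H-1$ by a constant depending only on $\alpha$ gives the required $f,\tilde f\in W^\alpha$. ∎

*Proof of Theorem 4.1.* For $\alpha>2$, apply Proposition 2.1 with $W=W^\alpha$ and $\Omega_f(r)=cr^\theta$. Condition (i) is Lemma 4.1, and (ii) holds because $r^\theta$ is sub-additive. Together with the corollary to Theorem 3.1, this proves the upper bound with values in $K\cap C$.

For small $\delta$, choose in Lemma 4.2 the largest $\Lambda$ with $c_3\Lambda^\nu\le\delta$. Then $\Lambda$ has order $\delta^{1/\nu}$, so $\Gamma_\alpha(\delta)\ge c_1\delta^{1-1/\nu}$. Since $\Gamma_\alpha$ is nondecreasing, decreasing $c_1$ extends this bound to $0<\delta\le1$. ∎

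The construction shows where the interval $[4,6]$ in (1.1) comes from. Beyond $\alpha=4$ the function $\phi$ is a quartic polynomial, so further smoothness does not restrict it. The perturbation $\lambda L\psi$ has size of order $a^6$ and varies on the scale $a$, which is admissible up to $\alpha=6$. Only after that must it be spread over a longer interval.

## 5. EXAMPLES AND OTHER DOMAINS

We now show that the maximal best approximation cannot replace the selections above, and that Theorem 3.1 depends on the domain.

**EXAMPLE 5.1** (The maximal best approximation). Let $H(s)=2s$ and
$$H_j=\max\Big\{0,\ 2-\frac j{j-1}(2-H)\Big\},\qquad j\ge2.$$
The functions $f=H-1$ and $f_j=H_j-1$ lie in $4W^1$, and $f_j\to f$. Each has norm $1$ and value $-1$ at the origin, so each is at distance $1$ from $K$. The maximal element of $P(f)$ is $H$, and $H(1)=2$. But every $G\in P(f_j)$ satisfies $G(1)\le jH_j(1/j)=0$. Hence $P$ is not lower semicontinuous on $C$, and the maximal best approximation is discontinuous on $W^\alpha$ for $\alpha\le1$.

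Next let $H(s)=8s^2(s-\frac12)^2$, $f=H-1$, and $\tilde f(s)=f(s)+\delta s^2$. Again $d(f)=1$, and
$$\bar h_f(s)\le\lim_{j\to\infty}jH(s/j)=0.$$
Applying (2.1) to $1=\frac12+\frac12$ gives $d(\tilde f)\ge1+\delta/6$. For $0\le t\le1/4$ it follows that
$$h_{\tilde f}(t)\ge t^2/2+\delta/6\ge t\sqrt{\delta/3}.$$
Thus $\bar h_{\tilde f}(1/4)\ge\frac14\sqrt{\delta/3}$. The maximal best approximation therefore has no Hölder exponent above $1/2$, even on a bounded set of quartic polynomials. Since $\theta>1/2$ for $\alpha>1$, it misses the order of Theorem 4.1 for every $\alpha>0$.

**EXAMPLE 5.2** (Several variables). Let $S=[0,1]^m$, $m\ge2$, with $K$ defined by the same inequality. Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. Put
$$H(s)=s_1+s_2,\qquad g^\pm(s)=\pm(s_1-s_2),\qquad H_j^\pm=\max\Big\{g^\pm,\ 2-\frac j{j-1}(2-H)\Big\}.$$
The functions $g^\pm$ are linear, $g^\pm\le H_j^\pm\le H\le g^\pm+2$, and $H_j^\pm\to H$ uniformly. Moreover,
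$$H_j^+(\mathbf e_1+\mathbf e_2)=2,\qquad H_j^+(\mathbf e_2/j)=H_j^-(\mathbf e_1/j)=-1/j.$$
By Lemma 2.3, any best approximations to $H_j^+-1$ and $H_j^--1$ are at distance at least $2$. So no selection on $C([0,1]^m)$ is continuous at the affine function $s_1+s_2-1$.

**EXAMPLE 5.3** (An open interval). Let $S=(0,\ell)$, $0<\ell\le\infty$, the domain of [11, Example 4.3]. Choose $a_j>0$, $j\geq 1$, so that the numbers
$$b_j=a_j\Big(1+\frac1{4j}\Big),\qquad N_j=ja_j+jb_j$$
satisfy $N_1<\min\{\ell,1\}$ and $4N_{j+1}\le a_j$. Let $\chi_j$ be continuous and nonincreasing, equal to $1$ up to $N_j$ and to $0$ from $2N_j$ on. Define
$$g(s)=\sum_j\chi_j(s)\frac{\operatorname{dist}(s,a_j\mathbb Z)}{a_j},\qquad\tilde g(s)=\sum_j\chi_j(s)\frac{\operatorname{dist}(s,b_j\mathbb Z)}{a_j}.$$
A nonnegative sub-additive function stays sub-additive when multiplied by a nonnegative nonincreasing function. The sums are locally finite, so $g$ and $\tilde g$ are continuous and sub-additive.

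On $[2N_{j+1},2N_j]\cap S$, the terms of index $i>j$ vanish in both sums. The terms of index $i<j$ equal $s/a_i$, and they add up to a linear function $\lambda_js\le1$. Hence $g$ and $\tilde g$ are bounded, $|g-\tilde g|\le1$, and
$$g(a_j)=\lambda_ja_j,\qquad\tilde g(b_j)=\lambda_jb_j,\qquad g(N_j)=\tilde g(N_j)=\lambda_jN_j+\tfrac14.$$
Also $|g-\tilde g|=1/(4j)$ at $a_j$ and at $b_j$.

Choose a continuous $\xi:S\to[0,1]$ that vanishes at every $a_j$ and $b_j$ and equals $1$ at every $N_j$. Put
$$H=(1-\xi)\max\{g,\tilde g\}+\xi\,(2+\min\{g,\tilde g\}),$$
$$H_j=\max\{g,H-1/j\},\qquad\tilde H_j=\max\{\tilde g,H-1/j\}.$$
The pair $H_j,\tilde H_j$ satisfies (2.6), and both sequences converge uniformly to $H$. We have
$$H_j(a_j)=\lambda_ja_j,\qquad\tilde H_j(b_j)=\lambda_jb_j,\qquad H_j(N_j)\ge2+\lambda_jN_j+\tfrac14-\tfrac1j.$$
By Lemma 2.3, any best approximations to $H_j-1$ and $\tilde H_j-1$ are at distance at least $1/4-1/j$. Thus no selection on the bounded continuous functions on $(0,\ell)$ is continuous at $H-1$.

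Finally, take $\ell=2$, restrict $g,\tilde g,H,H_j,\tilde H_j$ to $(0,1]$, and give each the value $0$ at the origin. The same argument produces a bounded function on $[0,1]$ at which every selection on $B$ is discontinuous. The assumption of continuity at $0$ in Theorem 3.1 therefore cannot be dropped.
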